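\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}^2}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nb}{\mathbf{n}}

\title{Existence of Smooth Control Barrier Functions Is Robustly Decidable
in the Plane and Undecidable in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Converse theorems for control barrier and control Lyapunov-barrier functions
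start from a safe feedback that is assumed to be continuous. It is natural to
hope that an algorithm can check this assumption once a robustness margin is
allowed, as is the case for sampled-data control. In this paper, we determine
the dimensions in which it can. We consider polynomial control-affine systems
with bounded inputs, bounded additive disturbances, and a bounded semialgebraic
safe region. For systems with at most two states, we give an algorithm that
decides whether a continuous static feedback achieves safety, up to any
prescribed tolerance on the disturbance bound and on the sets. It returns a
polynomial control barrier function when the answer is positive. For systems
with at least three states and two inputs, we show that no such algorithm
exists. This holds when the initial set and the safe region are fixed concentric
balls, and even when the disturbance bound may be misjudged by any fixed factor.
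It follows that reach-avoid-stay controllability by Lipschitz feedback is
undecidable in these dimensions. Already with three states, the degree of a
polynomial certificate and the gain of a safe feedback have no computable bound.
The planar algorithm covers safety only, and single-input systems with three or
more states remain open.
\end{abstract}

\section{Introduction}

Barrier functions \cite{prajna} and control barrier functions
\cite{wieland,ames} reduce the safety of a nonlinear system to an inequality on
the boundary of a set. For systems without inputs, nothing is lost in this
reduction if the system is robustly safe \cite{ratschan,liu-barrier}. Meng, Li,
Fitzsimmons and Liu \cite{meng} extended this to reach-avoid-stay
specifications: if such a specification holds under disturbances of size
$\delta$, then a smooth Lyapunov-barrier function certifies it for every smaller
disturbance bound.

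For systems with inputs, the known converse theorems are conditional. The one in
\cite{meng} assumes that a Lipschitz feedback already solves the problem. Later
results \cite{mestres,quartz} likewise start from a regular safe feedback or
from a compatible pair of certificates. Such an assumption cannot be dropped,
because there are topological obstructions to continuous feedback
\cite{brockett,kvalheim,desa}. These obstructions are necessary conditions, and
they do not tell us when a certificate exists. The authors of \cite{meng} note
that their theorems are not constructive, and they ask for computational methods
with exact or approximate completeness guarantees.

There are good reasons to expect such methods. Polynomial differential equations
can simulate Turing machines \cite{graca}, but in a bounded region a disturbance
limits the information that a state can retain. Safety verification then becomes
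decidable up to a tolerance \cite{franzle}. Liu \cite{liu-decide} proved the same
for control synthesis: sampled-data control with a given sampling period is
robustly decidable in every dimension.

The purpose of this paper is to settle the corresponding question for continuous
static feedback, and hence for smooth control barrier functions. The answer
depends on the dimension. A feedback of high gain can keep many thin layers of an
invariant set apart, in spite of the disturbance, and no grid fixed in advance
resolves these layers. In the plane, the layers are strips, and it is enough to
count them. In three dimensions, they are sheets, and the way they connect can be
forced to describe a periodic tiling.

Our contributions are the following. All of them concern polynomial
control-affine systems with inputs in a box and a bounded safe region.
\begin{itemize}
\item We prove that safety by continuous static feedback is robustly decidable
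for at most two states and any number of inputs (Theorem~\ref{thm:plane}).
\item We prove that it is not robustly decidable for at least three states and
two inputs (Theorem~\ref{thm:space} and Corollary~\ref{cor:undec}). The sets are
fixed concentric balls, and the two disturbance bounds being compared can have
any fixed ratio.
\item We deduce that the controllability hypothesis of \cite{meng} is
undecidable in these dimensions. We also show that, with three states, a converse
theorem cannot come with a computable bound on the degree of the certificate or
on the gain of the feedback (Corollary~\ref{cor:growth}).
\end{itemize}

Several ideas in the proofs come from elsewhere. Describing disjoint curves by
their crossings with a fixed graph is the method of normal curves, used for
instance in \cite{schaefer}. We control tangent directions with Hopf's secant map
\cite{hopf}. Encoding Wang tiles as jigsaw pieces goes back to Golomb
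\cite{golomb}. Eppstein and Mumford \cite{eppstein} proved NP-hardness results
for layered surfaces from the observation that overlapping holes must lie in
different layers, and we use the same observation. In our setting the number of
layers is not given, and the layered structure itself has to be derived from the
barrier inequality.

The results have some limits. The planar algorithm treats safety, and not the
reaching part of a specification. The negative result needs two inputs and
concerns static feedback. The degrees of the polynomial systems that it uses are
not bounded.

Section~\ref{sec:prel} formulates the problem. Section~\ref{sec:plane} gives the
planar algorithm, and Section~\ref{sec:space} gives the three-dimensional
construction. Section~\ref{sec:conseq} draws the consequences for converse
theorems, and Section~\ref{sec:con} concludes. Two auxiliary proofs are in the
appendices.

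We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, and
$A+r\B$ for the closed $r$-neighborhood of a closed set $A$. Smooth means
$C^\infty$. A \emph{domain} is a compact set that is the closure of its interior
and has smooth boundary; it need not be connected. Its outward unit normal is
$\nu$. We write $\Tor=\Real^2/\Z^2$, and $e_1,e_2$ for the standard basis of
$\Real^2$.

\section{Preliminaries}\label{sec:prel}

Consider the control system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+d,\qquad x\in\Real^n,\quad u\in\U=[-1,1]^m,
\end{equation}
where $f$ and the columns $g_1,\dots,g_m$ of $g$ are smooth. We denote it by
$\Sys_\delta$ when $d$ ranges over the measurable signals with values in
$\delta\B$. We call the system \emph{polynomial} if $f$ and $g$ are polynomials
with rational coefficients. Throughout, the initial set $W$ is nonempty and
compact, and the unsafe set $U$ is closed and has bounded complement.

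\begin{defn}[Safe controllability]
A continuous feedback $\kappa:\Real^n\to\U$ is \emph{safe} for $\Sys_\delta$
w.r.t.\ $(W,U)$ if no solution of $\Sys_\delta$ with $u=\kappa(x)$ that starts in
$W$ meets $U$. If such a feedback exists, $\Sys_\delta$ is \emph{safely
controllable} w.r.t.\ $(W,U)$.
\end{defn}

The fastest rate at which an input can move the state against a covector $p$ is
\[
\mu(x,p)=\max_{u\in\U}\,-p\cdot(f(x)+g(x)u)
=-p\cdot f(x)+\sum_{j=1}^m|p\cdot g_j(x)|.
\]

\begin{defn}[Barrier domain]
A domain $N$ is a \emph{barrier domain of level $\delta$} for $(W,U)$ if
$W\subseteq\operatorname{int}N$, $N\cap U=\emptyset$, and
$\mu(x,\nu(x))>\delta$ for all $x\in\partial N$. A smooth function $B$ is a
\emph{control barrier function of level $\delta$} if $0$ is a regular value of
$B$ and $\{B\ge0\}$ is such a domain.
\end{defn}

By compactness, such a function satisfies the familiar inequality
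$\max_u\nabla B\cdot(f+gu)-\delta|\nabla B|\ge-\gamma B$ on $\{B\ge0\}$ for some
$\gamma>0$. The next proposition is a standard consequence of the converse
theorem in \cite{meng}. Its proof is in Appendix~\ref{app:conv}.

\begin{prop}\label{prop:conv}
\begin{enumerate}
\item If there is a barrier domain of level $\delta\ge0$, then $\Sys_\delta$ has
a safe feedback that is smooth and Lipschitz. There is also a control barrier
function of level $\delta$ that is a polynomial with rational coefficients.
\item If $\Sys_\delta$ has a safe feedback $\kappa$, then there is a barrier
domain $N$ of each level $\delta'\in[0,\delta)$. If $\kappa$ is Lipschitz, $N$
can be chosen so that $\nu\cdot(f+g\kappa)<-\delta'$ on $\partial N$.
\end{enumerate}
\end{prop}

\subsection{The robust decision problem}

We use the formulation of \cite{liu-decide}, with continuous feedback in place of
sampled-data control.

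\begin{prob}\label{prob}
The input is a polynomial system \eqref{eq:sys}, sets $W$ and $U$ as above that
are semialgebraic over $\mathbb Q$, and rationals $\delta\ge0$ and $\eps>0$.
Output a true statement among the following two:
\begin{enumerate}
\item[(a)] $\Sys_\delta$ is safely controllable w.r.t.\ $(W,U)$;
\item[(b)] $\Sys_{\delta+\eps}$ is not safely controllable w.r.t.\
$(W+\eps\B,\,U+\eps\B)$.
\end{enumerate}
\end{prob}

At least one of the statements is always true, and in borderline cases either
answer is accepted. By Proposition~\ref{prop:conv}, this is also the problem of
deciding, up to a tolerance, whether a smooth control barrier function exists.

\begin{rem}\label{rem:semi}
Whether a given rational polynomial is a control barrier function is decidable by
Tarski's theorem \cite{tarski}. Enumeration therefore finds a certificate whenever
one exists. The difficulty in Problem~\ref{prob} is to know when to stop.
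\end{rem}

\section{A Decision Procedure for Planar Systems}\label{sec:plane}

In this section, we solve Problem~\ref{prob} for systems with at most two states.

\begin{thm}\label{thm:plane}
There is an algorithm that solves Problem~\ref{prob} for $n\le2$ and every $m$.
When it answers (a), it also returns a polynomial control barrier function of
level $\delta$ for $(W,U)$.
\end{thm}

Let $n=2$. A \emph{contour} is the boundary of a domain, oriented so that the
domain is on its left. At a point with tangent angle $\theta$, the outward normal
is $(\sin\theta,-\cos\theta)$. Put
$M(x,\theta)=\mu(x,(\sin\theta,-\cos\theta))$. The \emph{margin} of a contour is
the minimum of $M$ along it.

Compute a square $Q$ with integer vertices whose interior contains the closure of
$\Real^2\setminus U$, and a Lipschitz constant for $M$ over $Q+\B$. Let $r>0$ be
small, with $1/r$ an integer. The grid with vertex set $r\Z^2$ cuts $Q$ into
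closed \emph{cells}. Divide each grid edge into intervals of length $r^3$, called
\emph{gates}. In this section, the constants in $O(r)$ are computable from the
input. They do not depend on the contour, however complicated it is.

The proof relies on two geometric lemmas, proved in Appendix~\ref{app:normal}.
The first says that replacing an arc by its chord requires no new tangent
directions. The second says that we may assume all strands through a gate to be
almost parallel.

\begin{lem}\label{lem:chord}
Let $D\subseteq\Real^2$ be compact and convex. Let $\gamma:[0,1]\to D$ be a simple
regular smooth arc that meets $\partial D$ exactly at its two endpoints,
transversally and at smooth points of $\partial D$. Let $\theta$ be a continuous
tangent angle of $\gamma$. Then $\gamma(1)-\gamma(0)$ has an angle $\varphi$ such
that
\[
|\varphi-\theta(0)|<\pi,\qquad|\varphi-\theta(1)|<\pi,\qquad
\varphi\in\theta([0,1]).
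\]
In particular, every angle between $\theta(0)$ and $\varphi$, or between
$\varphi$ and $\theta(1)$, is a tangent angle of $\gamma$.
\end{lem}

\begin{lem}\label{lem:normal}
For every contour $\Gamma\subseteq Q$, there is a contour $\Gamma'$ with the
following properties.
\begin{enumerate}
\item Its margin is at least that of $\Gamma$ minus $O(r)$, and the two domains
agree outside the $O(r)$-neighborhood of $\Gamma$.
\item It crosses grid edges transversally, at interior points of gates, and at
distance at least $r^2/2$ from the vertices.
\item At any two crossings of the same gate, the angles from the edge to the
tangent line, measured in $(0,\pi)$, differ by $O(r)$.
\end{enumerate}
\end{lem}

We now describe a contour by combinatorial data. Fix a finite $r$-dense set of
angles in $(0,\pi)$ with algebraic sines and cosines.

\begin{defn}[Diagram]
A \emph{diagram} consists of the following data.
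\begin{enumerate}
\item[(D1)] A label, inside or outside, for each vertex, and an angle $\alpha_J$
from the finite set for each gate $J$.
\item[(D2)] A number $n_J\ge0$ of \emph{marks} in each gate $J$. Gates within
distance $r^2/4$ of a vertex have no marks. The number of marks on an edge is
even if and only if its endpoints have the same label.
\item[(D3)] For each cell, a noncrossing perfect matching of the marks on its
boundary.
\end{enumerate}
\end{defn}

The marks cut the edges into segments that are alternately inside and outside.
The \emph{direction} of a mark in $J$ is the unit vector, on the line at angle
$\alpha_J$ to the edge, that has the adjacent inside segment on its left. Around a
cell, these directions alternately enter and leave the cell. Hence each matched
pair consists of an entry and an exit.

The \emph{chord direction} of a pair points from the midpoint of the entry gate
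to the midpoint of the exit gate if these gates lie on different edges. Otherwise
it points along the common edge, from the entry to the exit. The entry direction
and the chord direction lie in the closed half circle of directions that enter
the cell through the entry edge. Let $I$ be the arc between them in this half
circle. Define $I'$ in the same way at the exit. The pair is \emph{admissible} if
\begin{equation}\label{eq:adm}
M(c,\theta)\ge\delta+\eps/4\quad\text{for all }\theta\in I\cup I',
\end{equation}
where $c$ is the center of the cell. A diagram is \emph{valid} if all its pairs
are admissible, every cell meeting $W$ has no marks and has its vertices inside,
and every cell meeting $U$ has no marks and has its vertices outside.

\begin{prop}\label{prop:diagram}
One can compute $r>0$ for which the following statements hold.
\begin{enumerate}
\item If there is a barrier domain of level $\delta+\eps/2$ for
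$(W+\eps\B,U+\eps\B)$, then there is a valid diagram.
\item If there is a valid diagram, then there is a barrier domain of level
$\delta$ for $(W,U)$.
\end{enumerate}
\end{prop}

\begin{proof}
Two marks on different edges of a cell are at distance at least $r^2/4$, and
gates have length $r^3$. So the segment joining the marks has a direction within
$O(r)$ of the chord direction of the pair.

(1) Apply Lemma~\ref{lem:normal} to the boundary of the domain. Label the vertices
by membership in the new domain, take the crossings of $\Gamma'$ as marks, and
match them by the arcs of $\Gamma'$ in each cell. Components of $\Gamma'$ that
meet no edge are ignored. Choose $\alpha_J$ within $O(r)$ of the angles of all
crossings of $J$.

Apply Lemma~\ref{lem:chord} to an arc in a cell. Every direction in $I\cup I'$ is
within $O(r)$ of a tangent direction of this arc. Thus
$M(c,\theta)\ge\delta+\eps/2-O(r)$ on $I\cup I'$, which gives \eqref{eq:adm} for
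small $r$. The original contour is at distance at least $\eps$ from $W$ and $U$.
So the conditions on cells meeting these sets also hold for small $r$.

(2) Place the marks at distinct points of their gates. Join matched marks on
different edges by straight segments. Join matched marks at positions $a<b$ on
the same edge by the parabolic arc of height $\eta(t-a)(b-t)$ inside the cell,
with one small $\eta>0$ for all such pairs. Since the matchings are noncrossing,
the arcs in a cell are disjoint when $\eta$ is small. Together they form disjoint
closed curves. These bound a region that lies on their left and meets the grid in
the inside segments.

For small $\eta$, the tangent directions of each arc are within $O(r)$ of its
chord direction. At a mark, the incoming and outgoing tangents lie in the same
open half circle of directions crossing the edge. The arc $I'$ of the incoming
pair and the arc $I$ of the outgoing pair both contain the direction of the mark.
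Hence every direction between the two tangents is within $O(r)$ of their union.
Round each corner in a very small neighborhood, using only directions arbitrarily
close to these. The resulting contour has margin at least
$\delta+\eps/4-O(r)>\delta$. It misses the cells that meet $W$ or $U$. Its domain
therefore contains $W$ in its interior and misses $U$.
\end{proof}

There are infinitely many diagrams, because the numbers $n_J$ are unbounded. We
deal with them by Parikh's theorem \cite{parikh}: the set of letter-count vectors
of a context-free language is semilinear, and a description of it can be computed
from a grammar. Semilinear sets are effectively definable in Presburger
arithmetic, which is decidable (see \cite{ginsburg}).

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $n=2$ and take $r$ from Proposition~\ref{prop:diagram}. We show that the
existence of a valid diagram is decidable. There are finitely many choices for
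(D1), so fix one.

Read the marks of a cell counterclockwise from a corner. Record for each mark its
gate and whether it is an entry or an exit. This gives a word over a finite
alphabet. Whether a pair is admissible depends only on its earlier letter $a$ and
its later letter $b$, and it can be decided by Tarski's theorem. The words that
have a noncrossing perfect matching by admissible pairs are generated by the
grammar
\[
Z\to\text{empty word},\qquad Z\to aZbZ\quad\text{for each admissible }(a,b).
\]
We also require that the gates appear in their order along the boundary, and that
entries and exits alternate, starting as the label of the corner prescribes. These
conditions define a regular language, so the intersection is context-free. By
Parikh's theorem, the vectors $(n_J)$ for which the cell has an admissible
matching form a computable semilinear set.

Once (D1) and (D2) are given, the matchings in different cells can be chosen
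independently. The remaining conditions are parity conditions and equations
$n_J=0$, and Tarski's theorem tells us which cells meet $W$ or $U$. The existence
of a valid diagram is therefore a sentence of Presburger arithmetic, and we decide
it.

If a valid diagram exists, then (a) holds by
Propositions~\ref{prop:diagram}(2) and~\ref{prop:conv}(1). The enumeration in
Remark~\ref{rem:semi} then finds a polynomial certificate. If none exists, then
(b) holds by Propositions~\ref{prop:diagram}(1) and~\ref{prop:conv}(2).

For $n=1$, add a state $\xi$ with drift $-(\delta+\eps)\xi$ and no input. Use the
sets $W\times\{0\}$ and $(U\times\Real)\cup\{|\xi|\ge2+2\eps\}$, and run the
planar algorithm with $(\delta+\eps/2,\eps/2)$ in place of $(\delta,\eps)$. A safe
planar feedback restricts to a safe feedback on $\{\xi=0\}$. Conversely, a safe
scalar feedback is safe for the planar system, since $|\xi|$ stays at most
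$\max\{1,\eps\}$. So the answer is correct for the scalar system. In case (a),
Proposition~\ref{prop:conv} and enumeration give the certificate.
\end{proof}

\section{Undecidability in Dimension Three}\label{sec:space}

In this section, we reduce a tiling problem to safe controllability.

A \emph{Wang tile} $\tau$ has four colors
$c_{\rm E}(\tau),c_{\rm W}(\tau),c_{\rm N}(\tau),c_{\rm S}(\tau)\in\{1,\dots,k\}$.
A \emph{tiling} by a finite nonempty set $\T$ of tiles is a map $\tau:\Z^2\to\T$
with
\[
c_{\rm E}(\tau(v))=c_{\rm W}(\tau(v+e_1)),\qquad
c_{\rm N}(\tau(v))=c_{\rm S}(\tau(v+e_2))\qquad(v\in\Z^2).
\]
It is \emph{periodic} if it is invariant under a subgroup of finite index. If $\T$
has a periodic tiling, let $P(\T)$ be the least such index over all its tilings.
Gurevich and Koryakov \cite{gurevich} proved that it is undecidable whether $\T$
has a periodic tiling.

\begin{thm}\label{thm:space}
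Fix $n\ge3$ and rationals $0<\delta_1\le\delta_2$. From a tile set $\T$, one can
compute a polynomial system \eqref{eq:sys} with $n$ states and two inputs that
has the following properties.
\begin{enumerate}
\item If $\T$ has a periodic tiling, then $\Sys_{\delta_2}$ has a smooth,
Lipschitz, safe feedback w.r.t.\ $(2\B,\{|x|\ge4\})$.
\item If $\T$ has no periodic tiling, then $\Sys_{\delta_1}$ is not safely
controllable w.r.t.\ $(\{0\},\{|x|\ge5\})$.
\end{enumerate}
\end{thm}

We first build a smooth model system on $\Tor\times\Real$. One input moves the
state vertically, so that a barrier domain can consist of many thin layers. There
is no control over the point $0\in\Tor$, so every layer must have a hole there.
The other input acts only near finitely many curves, and these are the possible
rims of the holes.

\subsection{The model system}

Choose piecewise linear functions $b_0,\dots,b_k:\Real\to[0,0.05]$ with disjoint
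supports in $(-0.2,0.2)$. Each attains the value $0.05$, and $b_0=0.05$ on
$[-0.04,0.04]$. A \emph{shape} is a triple $\sigma=(\tau,i,j)\in\T\times\{0,1\}^2$.
Start from the polygon
\begin{align*}
-0.49+(b_{c_{\rm W}(\tau)}+jb_0)(y_2)&\le y_1\le0.49+(b_{c_{\rm E}(\tau)}+jb_0)(y_2),\\
-0.49+(b_{c_{\rm S}(\tau)}+ib_0)(y_1)&\le y_2\le0.49+(b_{c_{\rm N}(\tau)}+ib_0)(y_1).
\end{align*}
Cut a thin triangular notch into its east side, within $0.25<y_2<0.35$ and with
its tip at $y_1=0.3$. Different shapes get disjoint notches. Move the vertices
slightly, so that the projections of all the boundaries to $\Tor$ have only
transverse double points, none at a vertex. Then round the vertices.

We obtain smooth closed discs $D_\sigma\subseteq\Real^2$. The translates
$D_\sigma+v$, $v\in\Z^2$, are called \emph{holes}. The projection of
$\partial D_\sigma$ to $\Tor$ is called a \emph{track}, and $\nb$ denotes its unit
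normal pointing out of the hole. The tracks form a four-valent graph. The
components of its complement are \emph{faces}. Put $y_*=(0.5,0.5)$. If the
perturbation is small, the following properties hold.
\begin{enumerate}
\item[(H1)] If $c_{\rm E}(\tau)\ne c_{\rm W}(\tau')$, then the interiors of
$D_{(\tau,i,j)}$ and $D_{(\tau',i',j')}+e_1$ meet. The same holds for
$c_{\rm N}$, $c_{\rm S}$ and $e_2$.
\item[(H2)] Let $\tau$ be a tiling and $\sigma(v)=(\tau(v),i(v_1),j(v_2))$. Then
the holes $D_{\sigma(v)}+v$ are disjoint. If $y$ lies in none of their interiors
and $|y_1-v_1|\le0.02$, then $y_2$ is within $0.02$ of $0.5+0.05\,i(v_1)$ modulo
$1$. The same holds with the coordinates exchanged and $j$ in place of $i$.
\item[(H3)] The disc $0.1\B$ lies in the interior of every $D_\sigma$ and misses
all other holes. The disc $y_*+0.01\B$ misses all holes. The face containing $0$
borders every track, on the inner side, at the tip of its notch.
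\end{enumerate}
Indeed, matching sides are parallel at distance $0.02$, whereas an unmatched bump
of height $0.05$ reaches across this gap. Also, the only track segments in
$[-0.4,0.4]^2$ are the notches.

Around each crossing, choose a small \emph{box} with affine coordinates
$(t,w)\in[-1,1]\times[-2,2]$. We choose them so that the two branches are $w=t$
and $w=-t$, with outer sides $w>t$ and $w<-t$, respectively. Join the boxes by
thin disjoint \emph{bands} along the tracks, attached along the intervals
$t=\pm1$, $1/2\le|w|\le3/2$. Each band is a flow box of a smooth vector field $X$
with $\nb\cdot X>0$. The flow lines of $X$ run from the inner side of the band to
its outer side, and the attaching intervals are among them.

The bands and the strips $|w\pm t|\le1/2$ in the boxes form a regular
neighborhood of the graph. We take it thin enough to miss the two discs in (H3).
Removing its interior from a face leaves a closed connected set, the \emph{room}
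of the face. Choose smooth vector fields $a_1,a_2$ on $\Tor$ that vanish on the
rooms and satisfy the following conditions.
\begin{enumerate}
\item[(F1)] $\max\{\nb\cdot a_1,\nb\cdot a_2\}\ge c_0>0$ along every track.
\item[(F2)] In each band, $a_1$ and $a_2$ are nonnegative multiples of $X$.
\item[(F3)] In each box, $a_1$ is a nonnegative multiple of $\partial_w$
supported in $|w-t|<1/2$, and $a_2$ is a nonnegative multiple of $-\partial_w$
supported in $|w+t|<1/2$.
\end{enumerate}
A partition of unity along each band passes from one field to the other where this
is needed.

Let $\chi:\Tor\times\Real\to[0,1]$ be a fixed smooth function. We take it positive
exactly where $y\notin0.05\B$ and $|z|<2$, and equal to $1$ where $y\notin0.1\B$
and $|z|\le1$. The \emph{model system} is
\begin{equation}\label{eq:model}
\dot y=\chi(y,z)\Big(\frac{1+u_1}{2}\,a_1(y)+\frac{1-u_1}{2}\,a_2(y)\Big),
\qquad\dot z=\chi(y,z)\,u_2 .
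\end{equation}
Its function $\mu$, evaluated at a covector $(p,q)\in\Real^2\times\Real$, is
\[
\mu_0=\chi\big(\max\{-p\cdot a_1,-p\cdot a_2\}+|q|\big).
\]
A \emph{model domain} is a domain in $\Tor\times\Real$ with $\mu_0>0$ at every
outward normal.

All choices above can be made effectively, using rational data and fixed
computable cutoff functions. In particular, $a_1$ and $a_2$ are computable, and so
are $c_0$ and a bound $A\ge\max\{1,|a_1|,|a_2|\}$.

\subsection{From barrier domains to tilings}

The following proposition is the main step. It assumes nothing about the domain
beyond the barrier inequality.

\begin{prop}\label{prop:sound}
If a model domain $N$ meets the line $\{y_*\}\times\Real$ in $s\ge1$ components,
then $\T$ has a periodic tiling and $P(\T)\le s$.
\end{prop}

\begin{proof}
Call a point of $\partial N$ a \emph{fold} if its outward normal $(p,q)$ has
$q=0$. At a fold,
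\begin{equation}\label{eq:fold}
p\cdot a_1<0\quad\text{or}\quad p\cdot a_2<0 .
\end{equation}

\emph{Step 1: rooms.} There are no folds over a room, so $\partial N$ is a finite
covering of it. The sheets are ordered by height, so this covering is trivial.
Over the room of a face $R$, the set $N$ therefore consists of finitely many
\emph{layers}, each lying between two graphs. Let $L(R)$ be the set of layers,
ordered by height. Since $\chi>0$ on $\partial N$, there is no boundary point over
$0$. As $N$ is compact, $L(R)=\emptyset$ for the face containing $0$.

\emph{Step 2: bands.} Consider a band with inner face $R^-$ and outer face $R^+$.
By (F2) and \eqref{eq:fold}, $p\cdot X<0$ at every fold over the band. At any other
boundary point, $X+Z\partial_z$ points into $N$ for a suitable number $Z$. A
partition of unity gives a smooth field $X+Z(y,z)\partial_z$ over the band that
points strictly into $N$ along $\partial N$.

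Its flow carries the part of $N$ over the inner side into the part over the outer
side. Trajectories over the same flow line of $X$ do not cross. We thus get a
nondecreasing map
\begin{equation}\label{eq:map}
L(R^-)\to L(R^+),
\end{equation}
which by continuity is the same for all flow lines in the band. Moreover, the part
of $N$ over one flow line deformation retracts onto the fiber over its outer end.
So its components are contractible and are indexed by $L(R^+)$.

\emph{Step 3: crossings.} Let $L_{00},L_{10},L_{01},L_{11}$ be the sets of layers
at the right, top, bottom and left of a box. The right is on the inner side of
both branches, and the left is on the outer side of both. The four bands give maps
\[
L_{00}\to L_{10},\quad L_{01}\to L_{11}\quad(\text{branch }w=t),\qquad
L_{00}\to L_{01},\quad L_{10}\to L_{11}\quad(\text{branch }w=-t).
\]
Let $H$ be the bipartite multigraph with vertex set $L_{10}\sqcup L_{01}$ and edge
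set $L_{00}$, in which each edge joins its two images. We claim that $H$ is a
forest, and that the maps to $L_{11}$ induce a bijection from the components of
$H$ onto $L_{11}$.

By (F3) and \eqref{eq:fold}, $p(\partial_w)\ne0$ at every fold over the box. Hence
$t$ has no critical point on $\partial N$ over the box. There are no folds over
the sides $w=\pm2$. By a partition of unity, there is a vector field on $N$ over
the box that has $t$-component $1$ and is tangent to $\partial N$ and to these two
sides. Its flow is a homeomorphism between the slices $N_{-1}$ and $N_1$ of $N$
over $t=-1$ and $t=1$. It respects the layers over $w=\pm2$.

On $t=-1$, both flow lines of $X$ point toward $w=0$. By Step 2, the components of
$N_{-1}$ are contractible and are indexed by $L_{11}$. On $t=1$, both flow lines
point away from $w=0$. So the parts of $N_1$ over $w\ge0$ and $w\le0$ have
contractible components, indexed by $L_{10}$ and $L_{01}$. These two parts meet in
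the intervals indexed by $L_{00}$. Thus $N_1$ is homotopy equivalent to $H$, and
the claim follows.

\emph{Step 4: layers do not merge.} The map $L_{00}\to L_{10}$ fails to be
injective exactly when some vertex in $L_{10}$ has degree at least two. Since $H$
is a bipartite forest, this happens exactly when some component contains two
vertices of $L_{01}$, that is, when $L_{01}\to L_{11}$ fails to be injective. The
same argument applies to the other branch. Injectivity of \eqref{eq:map} therefore
propagates along each track through all its crossings. By (H3) and Step 1, each
track has a band with $L(R^-)=\emptyset$. Hence all the maps \eqref{eq:map} are
injective.

At a crossing, we may now regard the four sets as ordered subsets of $L_{11}$, with
\begin{equation}\label{eq:square}
L_{10}\cup L_{01}=L_{11},\qquad L_{10}\cap L_{01}=L_{00}.
\end{equation}
Call the elements of $L(R^+)$ outside the image of \eqref{eq:map} the \emph{new
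layers} of the band. By \eqref{eq:square},
$L_{10}\setminus L_{00}=L_{11}\setminus L_{01}$, and similarly for the other
branch. So all bands of the track of $\sigma$ have the same number $\beta_\sigma$
of new layers. Number them $1,\dots,\beta_\sigma$ from the bottom. This numbering
is preserved through every crossing.

\emph{Step 5: filling the holes.} Lift the tracks and the sets $L(R)$ to
$\Real^2$. For each face $R$ in the plane, put
\[
\widehat L(R)=L(R)\sqcup
\{(\sigma,v,l):R\subseteq D_\sigma+v,\ 1\le l\le\beta_\sigma\}.
\]
Crossing an edge of $\partial D_\sigma+v$ outward defines a bijection
$\widehat L(R^-)\to\widehat L(R^+)$. It is given by \eqref{eq:map} on layers, it
sends $(\sigma,v,l)$ to the $l$-th new layer, and it fixes all other triples. By
Step 4, these bijections commute around every crossing. Since the plane is simply
connected, their composition along any closed path is the identity.

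Define a \emph{section} to be a choice of $e(R)\in\widehat L(R)$ for all $R$ that
is compatible with these bijections. A section is determined by its value on one
face, and this value is arbitrary. The face containing $y_*$ lies in no hole, so
there are exactly $s$ sections. The group $\Z^2$ permutes them by translation.

Fix a section $e$. The face containing a lattice point $v$ has no layers. By (H3),
the value of $e$ there is a triple $(\sigma(v),v,l)$. A path in the interior of
$D_{\sigma(v)}+v$ does not cross the boundary of this hole, so $e$ has the same
value on every face in the hole. It follows that the holes $D_{\sigma(v)}+v$ have
pairwise disjoint interiors. By (H1), the tiles of the shapes $\sigma(v)$ form a
tiling. This tiling is invariant under the stabilizer of $e$, which has index at
most $s$.
\end{proof}

\subsection{From tilings to barrier domains}

Put $C_*=(y_*+0.005\B)\times[-1/4,1/4]$. In the next proposition, it is essential
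that the margin does not depend on the period of the tiling.

\begin{prop}\label{prop:complete}
One can compute $c>0$ from $\T$ with the following property. If $\T$ has a
periodic tiling, then there is a model domain $N\subseteq\Tor\times(-1,1)$ with
$C_*\subseteq\operatorname{int}N$ and $\mu_0\ge c\,|(p,q)|$ at every outward
normal $(p,q)$.
\end{prop}

\begin{proof}
Let $\tau$ be a tiling invariant under $(T\Z)^2$, where $T\ge1$. Define
$\sigma(v)$ as in (H2), with $i$ and $j$ both equal to the indicator function of
$T\Z$. Remove the interiors of the holes $D_{\sigma(v)}+v$ from the plane and
divide by $(T\Z)^2$. This gives a compact surface $\Sigma$ with smooth boundary,
and an immersion $\iota:\Sigma\to\Tor$.

We first separate the sheets of $\Sigma$ by height. Choose a smooth
$\zeta:\Real\to\Real$ with $\zeta(t+T)=\zeta(t)+1$ that takes integer values
outside $T\Z+(-0.02,0.02)$. The function $\lambda(t)=t-T\zeta(t)$ is $T$-periodic.
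Define $h_0(y)=\lambda(y_1)+\sqrt2\,\lambda(y_2)$ on $\Sigma$.

Suppose that $y$ and $y'=y+v$, with $v\in\Z^2$, both represent points of $\Sigma$.
If $y_1$ is within $0.02$ of $T\Z$, then so is $y_1'$. This follows from (H2),
because $y_2\equiv y_2'$ modulo $1$ and the intervals $[0.48,0.52]$ and
$[0.53,0.57]$ are disjoint. In that case $v_1\in T\Z$ and
$\lambda(y_1')=\lambda(y_1)$. Otherwise, $\zeta$ is an integer at both $y_1$ and
$y_1'$. In either case, $\lambda(y_1')-\lambda(y_1)$ is an integer congruent to
$v_1$ modulo $T$. The same holds in the second coordinate. As $\sqrt2$ is
irrational, $h_0(y)=h_0(y')$ forces $v\in(T\Z)^2$. Thus $(\iota,h_0)$ embeds
$\Sigma$ in $\Tor\times\Real$.

Put $h=1/2+\eta_0h_0$, with $\eta_0>0$ so small that $|h-1/2|<0.1$ and
$|\nabla h|\le1/(4A)$. Let $\rho$ be a smooth function on $\Sigma$ that is positive
in the interior and equals the distance to $\partial\Sigma$ near the boundary. For
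small $\eta>0$, the set
\[
N=\{(\iota(y),z):y\in\Sigma,\ (z-h(y))^2\le\eta^2\rho(y)\}
\]
is an embedded domain in $\Tor\times(0.3,0.7)$, and $\chi=1$ on it. An outward
normal is
\[
q=2(z-h),\qquad p=-q\nabla h-\eta^2\nabla\rho .
\]

On $\partial\Sigma$ we have $\nabla\rho=\nb$. By (F1), there is a collar of
$\partial\Sigma$ on which $|\nabla\rho|=1$ and
$\max_i a_i\cdot\nabla\rho\ge c_0/2$. Over this collar,
\[
\mu_0\ge\tfrac12c_0\eta^2+\tfrac34|q|,\qquad|(p,q)|\le\eta^2+\tfrac54|q|,
\]
so $\mu_0\ge\min\{c_0/2,3/5\}\,|(p,q)|$. Off the collar, $|q|=2\eta\sqrt\rho$ and
$\rho$ is bounded below. For small $\eta$, this gives $|p|\le|q|/(2A)$, and hence
$\mu_0\ge|q|/2\ge|(p,q)|/3$.

It remains to make room for $C_*$. Over the disc $y_*+0.01\B$, we have
$a_1=a_2=0$. If the collar is thin, the layers over this disc are bounded by graphs
of slope at most $1/2$. Lower the bottom graph of the lowest layer by a fixed bump
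function with values in $[0,1]$, supported inside the disc and equal to $1$ on
$y_*+0.005\B$. The new domain contains $C_*$ in its interior. On the modified
graph, $\mu_0=|q|$ and the slope is bounded by an absolute constant. So we can take
$c$ to be the minimum of $c_0/2$ and an absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Let $n=3$ first. Embed $\Tor\times[-3,3]$ in $\Real^3$ as a thin tubular
neighborhood of a torus of revolution, with $z$ running along the normal lines and
with $(y_*,0)$ at the origin. Compose with the radial map
$x\mapsto3x/\sqrt{a^2+|x|^2}$, where $a>0$ is small. We obtain a fixed embedding
$\Phi$ into $\{|x|<3\}$ such that $\Phi(C_*)\supseteq2\B$ and
\[
I_*=\Phi(\{y_*\}\times[-3,3])
\]
is a straight segment through the origin.

Push the system \eqref{eq:model} forward by $\Phi$, extend it by zero, and multiply
it by a constant $K$. Call the resulting smooth fields $f^0,g_1^0,g_2^0$. Since
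$\Phi$ is fixed and $c$ is computable, we can compute $K$ so that the domain of
Proposition~\ref{prop:complete}, if it exists, is mapped to a barrier domain of
level $\delta_1+\delta_2$ for these fields. By effective Weierstrass approximation,
compute rational polynomials $f,g_1,g_2$ with
\begin{equation}\label{eq:approx}
|f-f^0|+|g_1-g_1^0|+|g_2-g_2^0|\le\delta_1/4\quad\text{on }5\B .
\end{equation}
This changes $\mu$ by at most $\delta_1/4$ on unit vectors.

If $\T$ has a periodic tiling, the polynomial system therefore has a barrier domain
of level $\delta_2$ for $(2\B,\{|x|\ge3\})$. Proposition~\ref{prop:conv}(1) gives
statement (1).

For (2), suppose that $\Sys_{\delta_1}$ is safely controllable w.r.t.\
$(\{0\},\{|x|\ge5\})$. By Proposition~\ref{prop:conv}(2), there is a barrier domain
$N$ of level $\delta_1/2$. By \eqref{eq:approx}, it is a barrier domain of level
$\delta_1/4$ for the smooth fields. In particular,
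$\partial N\subseteq\Phi(\{\chi>0\})$. The complement of $\Phi(\{\chi>0\})$ is
unbounded. It is also connected, since the inside and the outside of the torus are
joined through the channel over $0.05\B$. This complement misses $\partial N$, so
it misses $N$. Thus $\Phi^{-1}(N)$ is a model domain containing $(y_*,0)$, and
Proposition~\ref{prop:sound} gives a periodic tiling.

For $n>3$, add states $\xi\in\Real^{n-3}$ with drift $-\delta_2\xi$ and no input.
In case (1), use the same feedback. Then $|\xi|\le2$ along solutions from $2\B$, so
$|x|^2<13$. In case (2), note that the disturbance can keep $\xi=0$. A safe feedback
would therefore restrict to a safe feedback of the three-dimensional system.
\end{proof}

\section{Consequences for Converse Lyapunov-Barrier Theorems}\label{sec:conseq}

In this section, we apply Theorem~\ref{thm:space} to the setting of \cite{meng}. A
closed-loop system satisfies the \emph{reach-avoid-stay specification}
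$(W,U,\Omega)$ if its solutions from $W$ exist for all positive time, avoid $U$,
and remain in $\Omega$ after some common time. The system $\Sys_\delta$ is
\emph{reach-avoid-stay controllable} if a Lipschitz feedback achieves this.

\begin{cor}\label{cor:undec}
Let $n\ge3$ and $m\ge2$.
\begin{enumerate}
\item No algorithm solves Problem~\ref{prob}, even for $W=\B$, $U=\{|x|\ge5\}$ and
$\delta=\eps=1$.
\item Fix rationals $0<\delta_1\le\delta_2$ and the specification
$(\B,\{|x|\ge5\},4\B)$. No algorithm accepts all polynomial systems for which
$\Sys_{\delta_2}$ is reach-avoid-stay controllable and rejects all those for which
$\Sys_{\delta_1}$ is not.
\end{enumerate}
\end{cor}

\begin{proof}
Use the systems of Theorem~\ref{thm:space}, with zero columns added to $g$ if
$m>2$. For (1), take $\delta_1=1$ and $\delta_2=2$. Statement (b) is false when $\T$
has a periodic tiling, and statement (a) is false when it has none. For (2), a
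periodic tiling gives a Lipschitz feedback that keeps all solutions from $\B$ in
$4\B$. Without a periodic tiling, no continuous feedback avoids the unsafe set.
Either algorithm would decide the periodic tiling problem.
\end{proof}

\begin{rem}
The same conclusion applies to control Lyapunov-barrier functions. By this we mean
a smooth $V\ge0$, defined on an open set that contains $W$ and misses $U$, with
compact sublevel sets and with
\[
\min_{u\in\U}\max_{|d|\le\delta}\nabla V(x)\cdot(f(x)+g(x)u+d)\le-V(x)
\]
at every point. If $\T$ has a periodic tiling, such a function exists for all
$\delta<\delta_2$ by the theorem of \cite{meng} recalled in
Appendix~\ref{app:conv}. If not, none exists for $\delta=\delta_1$, since one of its
sublevel sets would be a barrier domain.
\end{rem}

The construction also shows how complicated a certificate must be when it exists.

\begin{cor}\label{cor:growth}
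Fix rationals $0<\delta_1\le\delta_2$, and let $W=\B$ and $U=\{|x|\ge5\}$. Let $F$
be any computable function from polynomial systems to positive integers. There is a
polynomial system $\Sys$ with three states and two inputs such that
\begin{enumerate}
\item $\Sys$ has a polynomial control barrier function of level $\delta_2$, and
$\Sys_{\delta_2}$ has a smooth safe feedback;
\item every polynomial control barrier function of level $\delta_1$ has degree
greater than $F(\Sys)$;
\item every Lipschitz safe feedback for $\Sys_{\delta_1}$ has Lipschitz constant
greater than $F(\Sys)$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\T$ have a periodic tiling, and take the system in the proof of
Theorem~\ref{thm:space}. It satisfies (1). By that proof and
Proposition~\ref{prop:sound}, every barrier domain of level $\delta_1/2$ meets the
segment $I_*$ in at least $P(\T)$ nondegenerate intervals. A polynomial certificate
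thus has at least $2P(\T)$ isolated zeros on a line, so its degree is at least
$2P(\T)$.

Let $\kappa$ be a safe feedback for $\Sys_{\delta_1}$ with Lipschitz constant
$\Lambda$. Choose $N$ by Proposition~\ref{prop:conv}(2) with $\delta'=\delta_1/2$.
Then $\nu\cdot(f^0+g^0\kappa)<-\delta_1/4$ on $\partial N$. On $I_*$ we have
$f^0+g^0\kappa=\kappa_2g_2^0$. Here $g_2^0$ points along $I_*$ and $|g_2^0|\le CK$
for an absolute constant $C$. So $\kappa_2>\delta_1/(4CK)$ at the lower end of each
interval, and $\kappa_2<-\delta_1/(4CK)$ at its upper end. Since $I_*$ has length
less than $6$, we get $\Lambda\ge\delta_1P(\T)/(12CK)$.

If (2) or (3) failed for every such $\T$, then $P(\T)$ would have a computable upper
bound. A finite search would then decide the periodic tiling problem.
\end{proof}

\section{Conclusions}\label{sec:con}

We have found the dimension at which the existence of a smooth control barrier
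function, for polynomial systems with two or more inputs, stops being robustly
decidable. In the plane, it reduces to Presburger arithmetic. In three dimensions,
it contains the periodic tiling problem. The obstacle is the continuity of the
feedback: the sampled-data problem with a given period is robustly decidable in
every dimension \cite{liu-decide}. With three or more states, a synthesis method can
find a smooth certificate whenever one exists, but no method can always report that
there is none.

Three questions remain. The first is whether the planar algorithm extends to full
reach-avoid-stay specifications, which require a nested family of contours rather
than a single one. The second is whether single-input systems in three dimensions
are robustly decidable; our construction uses the second input at the crossings of
the tracks. The third is the complexity of the planar problem, which we have not
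tried to optimize.

\begin{thebibliography}{99}

\bibitem{ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada. Control barrier
function based quadratic programs for safety critical systems. \emph{IEEE Trans.
Automat. Control}, 62(8):3861--3876, 2017.

\bibitem{brockett} R.~W. Brockett. Asymptotic stability and feedback stabilization.
In \emph{Differential Geometric Control Theory}, pages 181--191. Birkh\"auser, 1983.

\bibitem{desa} M.~de Sa and A.~D. Ames. Topological obstructions to the existence of
control barrier functions. arXiv:2603.18422, 2026.

\bibitem{eppstein} D.~Eppstein and E.~Mumford. Self-overlapping curves revisited. In
\emph{Proc. SODA}, 2009. arXiv:0806.1724.

\bibitem{franzle} M.~Fr\"anzle. Analysis of hybrid systems: An ounce of realism can
save an infinity of states. In \emph{Computer Science Logic}, LNCS 1683, 1999.

\bibitem{ginsburg} S.~Ginsburg and E.~H. Spanier. Semigroups, Presburger formulas,
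and languages. \emph{Pacific J. Math.}, 16:285--296, 1966.

\bibitem{golomb} S.~W. Golomb. Tiling with sets of polyominoes. \emph{J. Combin.
Theory}, 9:60--71, 1970.

\bibitem{graca} D.~S. Gra\c{c}a, M.~L. Campagnolo, and J.~Buescu. Computability with
polynomial differential equations. \emph{Adv. Appl. Math.}, 40:330--349, 2008.

\bibitem{gurevich} Yu.~Sh. Gurevich and I.~O. Koryakov. Remarks on Berger's paper on
the domino problem. \emph{Siberian Math. J.}, 13:319--321, 1972.

\bibitem{hopf} H.~Hopf. \"Uber die Drehung der Tangenten und Sehnen ebener Kurven.
\emph{Compositio Math.}, 2:50--62, 1935.

\bibitem{kvalheim} M.~D. Kvalheim and D.~E. Koditschek. Necessary conditions for
feedback stabilization and safety. \emph{J. Geom. Mech.}, 14(4), 2022.

\bibitem{liu-decide} J.~Liu. Robust decidability of sampled-data control of nonlinear
systems with temporal logic specifications. arXiv:1903.06368, 2019.

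\bibitem{liu-barrier} J.~Liu. Converse barrier functions via Lyapunov functions.
\emph{IEEE Trans. Automat. Control}, 67(1), 2022. arXiv:2007.11086.

\bibitem{meng} Y.~Meng, Y.~Li, M.~Fitzsimmons, and J.~Liu. Smooth converse
Lyapunov-barrier theorems for asymptotic stability with safety constraints and
reach-avoid-stay specifications. \emph{Automatica}, 144:110478, 2022.
arXiv:2009.04432.

\bibitem{mestres} P.~Mestres and J.~Cort\'es. Converse theorems for certificates of
safety and stability. arXiv:2406.14823, 2024.

\bibitem{parikh} R.~J. Parikh. On context-free languages. \emph{J. ACM},
13(4):570--581, 1966.

\bibitem{prajna} S.~Prajna and A.~Jadbabaie. Safety verification of hybrid systems
using barrier certificates. In \emph{Proc. HSCC}, pages 477--492, 2004.

\bibitem{quartz} T.~Quartz, M.~Fitzsimmons, and J.~Liu. A converse control Lyapunov
theorem for joint safety and stability. arXiv:2509.12182, 2025.

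\bibitem{ratschan} S.~Ratschan. Converse theorems for safety and barrier
certificates. \emph{IEEE Trans. Automat. Control}, 63(8), 2018. arXiv:1701.03948.

\bibitem{schaefer} M.~Schaefer, E.~Sedgwick, and D.~\v{S}tefankovi\v{c}. Recognizing
string graphs in NP. \emph{J. Comput. System Sci.}, 67(2):365--380, 2003.

\bibitem{tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and
Geometry}. University of California Press, 1951.

\bibitem{wieland} P.~Wieland and F.~Allg\"ower. Constructive safety using control
barrier functions. In \emph{Proc. IFAC NOLCOS}, 2007.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

We use the following converse theorem \cite[Section~4]{meng}. Let $G$ be locally
Lipschitz, let $\Omega$ be compact and disjoint from $U$, and suppose that
$\dot x=G(x)+d$, $|d|\le\delta$, satisfies the reach-avoid-stay specification
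$(W,U,\Omega)$. Then for each $\delta'\in[0,\delta)$ there are an open set
$D\supseteq W$ disjoint from $U$ and a smooth function $V:D\to[0,\infty)$ with
compact sublevel sets such that
\[
\nabla V(x)\cdot(G(x)+d)\le-V(x)\qquad(x\in D,\ |d|\le\delta').
\]

(1) Near each point of $\partial N$, some constant input satisfies
$\nu\cdot(f+gu)<-\delta$. Since $\U$ is convex, a partition of unity gives a smooth,
compactly supported feedback with this property on all of $\partial N$. Then $N$ is
forward invariant for $\Sys_\delta$.

Next choose $0<R_0<R$ with $N\subseteq\{|x|<R_0\}$, and a smooth defining function
for $N$ that is positive inside and negative outside. Approximate it in $C^1$ on
$2R\B$ by a rational polynomial, and subtract $(|x|/R)^{2l}$, with $R$ rational and
$l$ large. The result is negative for $|x|\ge R_0$ and is $C^1$-close to the
defining function on $R_0\B$. All conditions on a barrier domain are strict, so this
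polynomial is a control barrier function of level $\delta$.

(2) The complement of $U$ is bounded. We may therefore replace a continuous $\kappa$
by a Lipschitz feedback, at the cost of an arbitrarily small decrease in $\delta$.
So assume that $\kappa$ is Lipschitz, put $G=f+g\kappa$, and fix
$\delta''\in(\delta',\delta)$.

Let $x(t)$ be a solution from $W$ with disturbance bound $\delta''$. There is
$t_0>0$, independent of the solution, such that $x(t)$ stays at a uniform positive
distance from $U$ for $t\le t_0$. For all vectors $v$ in a sufficiently small fixed
ball, the curve $x(t)+\min\{t/t_0,1\}v$ is a solution from $W$ with disturbance
bound $\delta$, so it avoids $U$. Hence the closure $\Omega$ of the reachable set for
$\delta''$ is compact and disjoint from $U$.

Apply the theorem above with the bounds $\delta'<\delta''$, and take $N=\{V\le c\}$
with $c>\max_WV$. On $\{V=c\}$ we have
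$\nabla V\cdot G+\delta'|\nabla V|\le-c<0$. Thus $c$ is a regular value, and
$\nu\cdot G<-\delta'$ on $\partial N$. \qed

\section{Proofs of Lemmas~\ref{lem:chord} and~\ref{lem:normal}}\label{app:normal}

\begin{proof}[Proof of Lemma~\ref{lem:chord}]
On the triangle $0\le s\le t\le1$, let $\psi(s,t)$ be the continuous angle of
$\gamma(t)-\gamma(s)$ with $\psi(t,t)=\theta(t)$. Put $\varphi=\psi(0,1)$, and
rotate the plane so that $\varphi=0$. The supporting line of $D$ at $\gamma(0)$
determines a half circle of directions. It contains $\psi(0,t)$ in its interior for
$t<1$, and it contains $\psi(0,1)$ in its closure. Hence $|\psi(0,t)|<\pi$ for all
$t$. Likewise, $|\psi(s,1)|<\pi$ for all $s$. This proves the two inequalities.

If $\gamma$ is a segment, then $\theta\equiv0$. Otherwise, after a reflection,
$\gamma$ has points above the line through its endpoints. Let $\gamma(t_*)$ be a
highest point. Then $\psi(0,t_*)\in(0,\pi)$, and $\sin\psi(s,t_*)\ge0$ for all
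$s\le t_*$. By continuity, $\theta(t_*)\in[0,\pi]$. Similarly,
$\psi(t_*,1)\in(-\pi,0)$ and $\sin\psi(t_*,t)\le0$ for all $t\ge t_*$, so
$\theta(t_*)\in[-\pi,0]$. Therefore $\theta(t_*)=0=\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
We use arbitrarily small perturbations, without further comment, to make curves
transverse and to avoid the endpoints of gates.

Let $D$ be a disc or an intersection of two discs. To \emph{straighten} a contour in
$D$, delete its closed components in $D$, replace each remaining arc in $D$ by its
chord, and round the new corners in very small neighborhoods. The endpoints of
disjoint arcs do not interlace on $\partial D$, so the chords are disjoint. The
result is a contour, and its domain is unchanged away from $D$. By
Lemma~\ref{lem:chord}, each new tangent direction is arbitrarily close to a tangent
direction of the old contour in $D$. So the margin decreases by
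$O(\operatorname{diam}D)$. If the contour misses $D$, nothing changes.

We modify $\Gamma$ in three rounds. Each round acts in sets of diameter at most $r$
with disjoint interiors, and only in those that meet the current contour.

\emph{Round 1.} Straighten the contour in the disc $v+(r/4)\B$ around each vertex
$v$.

\emph{Round 2.} We clear the disc $v+r^2\B$. If the contour meets it, then some chord
does. Choose a line parallel and very close to this chord, so that it passes within
$2r^2$ of $v$ and misses the contour in $v+(r/8)\B$. Take orthonormal coordinates in
which this line is $x_2=0$. Let $\beta$ be a smooth function with values in $[0,1]$,
equal to $1$ on $v+4r^2\B$, supported inside $v+(r/8)\B$, and with
$|\nabla\beta|=O(1/r)$. Apply to the contour the map
\[
x\mapsto x+3r^2\operatorname{sign}(x_2)\,\beta(x)\,e_2 .
\]
This map is smooth near the contour, and its derivative is within $O(r)$ of the
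identity. It is injective on each half-plane and pushes the two half-planes apart.
Increasing the coefficient from $0$ to $3r^2$ gives an isotopy of the contour. So the
image is a contour, and the margin decreases by $O(r)$. A point mapped into
$v+r^2\B$ would have $\beta=1$, so its image would have $|x_2|>3r^2$, which is
impossible in that disc.

\emph{Round 3.} Enclose each edge in the lens bounded by the two circular arcs that
meet the edge at its endpoints at angle $\pi/6$. Different lenses meet only at
vertices. Straighten the contour in every lens, and call the result $\Gamma'$.
Property (1) holds, since each round costs $O(r)$.

A chord in a lens has its endpoints at distance at least $r^2$ from either tip, and
they lie in a sector of opening $\pi/3$ at that tip. So the chord stays at distance
at least $r^2\cos(\pi/6)>r^2/2$ from the tips, and it does not lie along the edge.
This gives (2).

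The lens contains the rhombus that has the edge as a diagonal and has half-angle
$\pi/12$ at the tips. Each crossing of the edge is therefore at distance at least
$(r^2/2)\sin(\pi/12)>r^2/8$ from the boundary of the lens. Hence $\Gamma'$ contains a
straight segment of half-length $r^2/10$ centered at each crossing.

Consider two crossings at distance $\ell\le r^3$, with angles $\alpha<\alpha'$ in
$(0,\pi)$. Their lines meet at the distances
\[
\frac{\ell\sin\alpha'}{\sin(\alpha'-\alpha)}\qquad\text{and}\qquad
\frac{\ell\sin\alpha}{\sin(\alpha'-\alpha)}
\]
from the two crossings. The segments are disjoint, so one of these distances exceeds
$r^2/10$. If $\alpha'-\alpha\ge\pi/2$, then both distances are at most $\ell$, which
is impossible for $r<1/10$. Hence $\alpha'-\alpha<\pi/2$ and
$\sin(\alpha'-\alpha)<10r$. This proves (3).
\end{proof}

\end{document}
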